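# INFERRING NONDETERMINISTIC AUTOMATA IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A state-merging algorithm is presented that runs in polynomial time and recovers a nondeterministic automaton (NFA) of minimum size from every sample that is complete for it. A sample is complete when its negative strings separate the states, as in a fooling-set argument or in a much sparser spectral form of one, and locate the two ends of each transition. The strings that do this are arbitrary and are not pointed out to the algorithm. Complete samples with polynomially many strings exist for every $n$-state NFA whose minimal deterministic automaton has $2^n$ states, and for almost all sparse random NFAs over logarithmic alphabets. They also exist for automata whose deterministic, unambiguous, residual and weighted equivalents all have $2^{\Omega(n^{1/3})}$ states. The spectral threshold in the definition is optimal. A second algorithm recovers every biresidual language from $n$ positive and $O(n^2|\Sigma|)$ negative strings, where $n$ is the number of states of its minimum NFA.

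## 1. Introduction

In the theory of identification in the limit [1], the hardness of finding a minimum consistent automaton [2] does not settle the complexity of inference. Oncina and García [3] made this point for deterministic automata (DFAs). They treated inference as a search among the quotients of an automaton built from the positive data. They showed that negative data guide this search to the target in polynomial time once the sample contains certain strings.

Their search space also contains nondeterministic automata, which can be exponentially smaller. No comparable guarantee is possible for all of these. Small consistent NFAs are hard to find [4], and NFAs have no characteristic samples of polynomial total length [5]. Under cryptographic assumptions they cannot be predicted even with membership queries [6]. The question is which NFAs can be recovered, and from which samples.

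The general algorithms for NFAs have data bounds expressed in terms of the minimal DFA or the universal automaton [7,8,9]. Some subclasses of the biresidual languages can be identified from positive data [10]. Unambiguous automata can be learned with queries, as weighted automata [11]. These methods rely on the quotients of the language or on the rank of its Hankel matrix, and a small NFA gives no polynomial bound on either.

The characteristic sample of [3] is in effect a Myhill–Nerode proof that the target is minimal. For NFAs the usual proof of minimality is a fooling set [12]. There is no lexicographic order to lead us to one, and finding large fooling sets is NP-hard [13]. The idea of this paper is that the fooling set does not have to be found. We merge two states when keeping them apart would require too many states in all. This is tested with the Lovász theta function, which responds to a hidden fooling set without exhibiting it.

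Theorem 4.1 shows that this procedure returns the target NFA from every complete sample. Section 5 gives families of automata with small complete samples, including one on which both quotient-based and rank-based representations are superpolynomially large. It also shows that a sparse random part of a suitable table is still complete. Section 6 uses the same function to simulate an automaton that has not yet been found. To our knowledge, no previous polynomial-time algorithm recovers minimum NFAs under such conditions. Our general bounds count strings. Their lengths are polynomial in the random and permutation families of Section 5, but we do not claim this for every automaton covered.

Several ingredients have precedents.

- State merging was treated as graph colouring, with cliques used to break symmetry, in [14].
- Identifying a state by excluding all the others is standard in conformance testing of deterministic machines [15,16]. The connection between testing and inference is studied in [17].
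- The theta function of the conflict graph of a matrix appears as a lower bound in [18].
- Lemma 4.2 is a stability version of Hoffman's eigenvalue bound [19]. Similar arguments are used to colour semirandom graphs [20].

## 2. Basic Concepts And Notation

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. An NFA is a tuple $A=(Q,\Sigma,\delta,I,F)$ with $\delta\subseteq Q\times\Sigma\times Q$ and $I,F\subseteq Q$. We write $n=|Q|$ and $\tau=|\delta|+|I|+|F|$.

The set of strings leading from $I$ to $q$ is $\mathrm{Past}(q)$, and the set of strings leading from $q$ to $F$ is $\mathrm{Fut}(q)$. The state $q$ is **on** the pair $(u,v)$ if $u\in\mathrm{Past}(q)$ and $v\in\mathrm{Fut}(q)$.

A sample of $L$ is a pair $S=(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. An automaton is consistent with $S$ if $S$ is a sample of its language. We assume $S_+\neq\emptyset$, since otherwise the empty automaton can be returned.

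A **cut** is a pair $(u,v)$ with $uv\in S_+$. The number of cuts is denoted by $p$. Two cuts $(u,v)$ and $(u',v')$ **conflict** if $uv'\in S_-$ or $u'v\in S_-$. No state of a consistent automaton is on two conflicting cuts.

The maximal canonical automaton $M$ [21] has the cuts as its states. Its transitions are $(u,av)\xrightarrow{a}(ua,v)$, its initial states are the cuts $(\lambda,x)$, and its final states are the cuts $(x,\lambda)$. It accepts exactly $S_+$. For a partition $\pi$ of the cuts, $M/\pi$ is the quotient automaton. As in [3], $J(\pi,B,B')$ is the partition obtained by joining the blocks $B$ and $B'$.

For a graph $G$ with at least one edge, let $\theta(G)$ be the least real $k\ge2$ for which there are unit vectors $x_i$, one for each vertex, with

$$\langle x_i,x_j\rangle=-\frac1{k-1}\qquad\text{for every edge } ij.$$

Put $\theta(G)=1$ if $G$ has vertices but no edges, and $\theta(G)=0$ if it has no vertices. This is the Lovász number of the complement of $G$ [22,23]. We use two known facts.

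**(T1)** $\theta(G)$ is at least the clique number and at most the chromatic number of $G$ [22].

**(T2)** $\theta(G)$ can be computed within error $\varepsilon$ in deterministic time polynomial in the size of $G$ and $\log(1/\varepsilon)$ [24].

## 3. Inference Algorithm

### 3.1 The Graph Of A Partition

**Definition 3.1**

The vertices of $G_\pi$ are the blocks of $\pi$. Two distinct blocks $B,B'$ are adjacent if $M/J(\pi,B,B')$ accepts a string of $S_-$. We write $G_\pi+BB'$ for this graph with the edge $BB'$ added.

If two distinct states of $M/\pi$ are on conflicting cuts, they are adjacent. Note that a block is on each cut it contains.

### 3.2 The Inference Algorithm

1. Let $\pi$ be the partition into singletons and let $\varepsilon=4^{-p}/3$. All values of $\theta$ are computed within error $\varepsilon$. Let $N$ be an integer nearest to the computed value of $\theta(G_\pi)$.

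2. While there are distinct nonadjacent blocks $B,B'$ for which the computed value of $\theta(G_\pi+BB')$ exceeds $N+\varepsilon$, replace $\pi$ by $J(\pi,B,B')$.

3. Examine the states of $M/\pi$ one at a time. Delete a state whenever the automaton that remains still accepts all of $S_+$.

4. If $N$ states remain, return this automaton. Otherwise return the automaton that the algorithm of [3] produces from $S$.

The choices in steps 2 and 3 may be made in any order. Only nonadjacent blocks are joined, so the output is always consistent with $S$.

### 3.3 Example

Let $S_+=\{a,b,ab,bbb\}$ and $S_-=\{\lambda,bb\}$. There are eleven cuts. The six cuts

$$(\lambda,a),\ (\lambda,b),\ (\lambda,ab),\ (\lambda,bbb),\ (a,b),\ (bb,b)$$

conflict with $(b,\lambda)$. The other five,

$$(a,\lambda),\ (b,\lambda),\ (ab,\lambda),\ (bbb,\lambda),\ (b,bb),$$

conflict with $(\lambda,b)$. The initial graph is bipartite with these two sides, so $N=2$. An edge added within a side creates a triangle, and step 2 therefore turns the sides into two states, 1 and 2. The output has initial state 1, final state 2, and transitions

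$$1\xrightarrow{a}1,\qquad 1\xrightarrow{a}2,\qquad 1\xrightarrow{b}2,\qquad 2\xrightarrow{b}1.$$

## 4. Identification In The Limit

### 4.1 Preliminary definitions

Let $A$ be an NFA with $n$ states and let $S$ be a sample of $L(A)$. Averages, written $\mathbb E$, are uniform, and $\|f\|^2=\mathbb E f^2$.

**Frame:**

A frame of correlation $\kappa\ge 0$ consists of a nonempty set $R_q$ of cuts for each state $q$, and a function $K_{qr}:R_q\times R_r\to\mathbb R$ for each $q\ne r$, such that:

- $q$ is on every cut of $R_q$;
- $K_{qr}(z,z')=0$ unless $z$ and $z'$ conflict;
- every row and every column of $K_{qr}$ has average 1;
- $|\mathbb E_{z,z'}\,K_{qr}(z,z')f(z)g(z')|\le\kappa\|f\|\|g\|$ for all $f$ on $R_q$ and $g$ on $R_r$ of average 0.

Its size is $t=\sum_q|R_q|$.

The simplest frame is a fooling set present in the sample, that is, $n$ pairwise conflicting cuts. Here each $R_q$ is a singleton and $\kappa=0$. In general a frame asks only for an expanding set of conflicts between each two states. It need not contain a large set of pairwise conflicting cuts.

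**Located cut:**

A cut is located at $q$ if, for every $r\neq q$, it conflicts with some cut of $R_r$. In that case $q$ is the only state of $A$ on it. The rows of each $K_{qr}$ are nonzero, so every cut of $R_q$ is located at $q$. Hence the sets $R_q$ are disjoint and $t\le p$.

**Complete sample:**

$S$ is complete for $A$ if it has a frame with the following two properties.

**(C1)** $(n-1)\kappa\le1-2^{-t}$.

**(C2)** For each transition $(q,a,r)$ there is $uav\in S_+$ with $(u,av)$ located at $q$ and $(ua,v)$ located at $r$. For each $q\in I$ some cut $(\lambda,v)$ is located at $q$. For each $q\in F$ some cut $(u,\lambda)$ is located at $q$.

Every sample of $L(A)$ that contains a complete sample is complete. The strings involved need not be shortest, and their prefixes play no special role.

Choose an accepting run of $A$ for each positive string. Let $c(u,v)$ be the state that the chosen run of $uv$ reaches after $u$. We call $\pi$ **correct** if $c$ is constant on each block.

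**Lemma 4.1**

If $\pi$ is correct, then $c$ maps the transitions, initial states and final states of $M/\pi$ to those of $A$. Moreover, $c$ is a proper colouring of $G_\pi$.

*Proof:*

The first statement follows from the definition of $c$. If $c(B)=c(B')$, then $J(\pi,B,B')$ is also correct. Its quotient therefore accepts only strings of $L(A)$, so $B$ and $B'$ are not adjacent. ❑

**Lemma 4.2**

Consider a frame satisfying (C1). Suppose its cuts are mapped to the vertices of a graph $H$ so that conflicting cuts go to adjacent vertices. Then $\theta(H)\ge n$. If, in addition, two cuts of the same $R_q$ go to adjacent vertices, then $\theta(H)\ge n+4^{-t}$.

*Proof:*

For $n=1$ both statements follow from (T1). Let $n\ge2$ and $k=\theta(H)$. Take unit vectors as in the definition of $\theta$, and let $x_z$ be the vector of the image of the cut $z$. Put

$$m_q=\mathbb E_{z\in R_q}\,x_z,\qquad \sigma_q^2=\mathbb E_{z\in R_q}|x_z-m_q|^2=1-|m_q|^2 .$$

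The function $K_{qr}$ is supported on conflicts, and its rows and columns have average 1. Therefore

$$-\frac1{k-1}=\mathbb E\,K_{qr}(z,z')\langle x_z,x_{z'}\rangle=\langle m_q,m_r\rangle+\mathbb E\,K_{qr}(z,z')\langle x_z-m_q,\;x_{z'}-m_r\rangle .$$

Apply the correlation bound in each coordinate and then the Cauchy–Schwarz inequality. This shows that the last term is at least $-\kappa\sigma_q\sigma_r$.

Now sum over the ordered pairs $q\ne r$, using $\sum_{q\neq r}\sigma_q\sigma_r\le(n-1)\sum_q\sigma_q^2$:

$$-\frac{n(n-1)}{k-1}\ \ge\ \Big|\sum_q m_q\Big|^2-\sum_q|m_q|^2-(n-1)\kappa\sum_q\sigma_q^2\ \ge\ -n+2^{-t}\sum_q\sigma_q^2 .$$

It follows that

$$k-n\ \ge\ \frac{k-1}{n}\,2^{-t}\sum_q\sigma_q^2 .\tag{1}$$

In particular $k\ge n$, and so $(k-1)/n\ge1/2$.

If $z,z'\in R_q$ have adjacent images, then $|x_z-x_{z'}|^2\ge2$. Hence $|x_z-m_q|^2+|x_{z'}-m_q|^2\ge1$, and $\sigma_q^2\ge1/t$. By (1), $k-n\ge2^{-t}/(2t)\ge4^{-t}$. ❑

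**Theorem 4.1**

If $S$ is complete for $A$, the algorithm returns an automaton isomorphic to $A$. No NFA consistent with $S$ has fewer states.

*Proof:*

Whenever $\pi$ is correct, conflicting cuts lie in distinct blocks, and these blocks are adjacent. So Lemma 4.2 applies to $G_\pi$ and to any graph obtained from it by adding an edge. With Lemma 4.1 and (T1), it gives $\theta(G_\pi)=n$.

The initial partition is correct, so $N=n$. Lemma 4.1 holds for every consistent NFA, so each of them colours the initial graph and has at least $n$ states.

*1) The partition remains correct.* Suppose $\pi$ is correct and $c(B)\neq c(B')$. Then $c$ is a proper colouring of $G_\pi+BB'$. The computed value is at most $n+\varepsilon$, so the two blocks are not joined.

From now on $\pi$ is the partition at the end of step 2. Distinct blocks $B,B'$ of the same colour are nonadjacent. Since they were not joined,

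$$\theta(G_\pi+BB')\le n+2\varepsilon<n+4^{-t}.\tag{2}$$

*2) Each $R_q$ lies in a single block $B_q$.* Otherwise two cuts of $R_q$ lie in distinct blocks of colour $q$, and Lemma 4.2 contradicts (2). There is a conflict between $R_q$ and $R_r$ for all $q\neq r$, so the $n$ blocks $B_q$ form a clique.

*3) If a state $B$ of $M/\pi$ is on a cut located at $q$, then $B=B_q$.* By Lemma 4.1, $c(B)$ is on this cut in $A$, so $c(B)=q$. For each $r\neq q$ the cut conflicts with a cut in $B_r$, so $B$ is adjacent to $B_r$. If $B\ne B_q$, then $G_\pi+BB_q$ contains a clique with $n+1$ vertices. By (T1) this contradicts (2).

*4) The states $B_q$ induce a copy of $A$.* By 3), every cut located at $q$ belongs to $B_q$. By (C2), the induced automaton has all the transitions, initial states and final states of $A$. By Lemma 4.1 it has no others.

*5) Step 3 leaves exactly this copy.* Let $(u,v)\in R_q$. By 3), every accepting run of $uv$ in $M/\pi$ is in $B_q$ after reading $u$. So $B_q$ is never deleted. Every other state is deleted when examined, because the copy of $A$ accepts all of $S_+$. Thus $N$ states remain, and step 4 returns the copy. ❑

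**Theorem 4.2**

The algorithm identifies the class of regular languages in the limit, if a conjecture is kept for as long as it is consistent with the data.

*Proof:*

Let $L$ be accepted by an NFA with $s$ states. On every sample of $L$, Lemma 4.1 and (T1) give $N\le s$. There are finitely many NFAs with at most $s$ states, and each one that does not accept $L$ is eventually contradicted by the presentation. The algorithm of [3] is also correct from some point on [3, Theorem 4.2]. From then on both alternatives of step 4 accept $L$. An incorrect conjecture retained from earlier is eventually contradicted and replaced. ❑

The next result shows that the threshold in (C1) cannot be raised, whatever time the algorithm is allowed.

**Theorem 4.3**

Replace (C1) by $(n-1)\kappa\le1$. Then for every $n\ge2$ some sample is complete for two inequivalent automata with $n$ states.

*Proof:*

Over $\{a,b\}$, let $A_1$ and $A_2$ be the $n$-state counters that accept when the number of $a$'s, respectively of $b$'s, is a multiple of $n$. Let $S$ consist of all strings of length at most $4n$ on which they agree. Put

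$$z_{ij}=(a^ib^j,\;a^{n-i}b^{n-j}),\qquad 0\le i,j<n.$$

Consider a cut $(u,v)$ with $|uv|\le2n$, in which $u$ has $i$ letters $a$ and $j$ letters $b$ modulo $n$. It conflicts with $z_{i'j'}$ whenever $i'\ne i$ and $j'\neq j$.

For $A_1$ take $R_i=\{z_{ij}:0\le j<n\}$. Let $K_{ii'}(z_{ij},z_{i'j'})$ be $n/(n-1)$ if $j\ne j'$, and 0 otherwise. For $f,g$ of average 0,

$$\mathbb E_{j,j'}\,K_{ii'}(z_{ij},z_{i'j'})f(j)g(j')=-\frac{\mathbb E_j\,f(j)g(j)}{n-1},$$

so this is a frame with $\kappa=1/(n-1)$. All cuts of the strings $a^ib^na^{n-i}$ are located, which gives (C2). The argument for $A_2$ is symmetric. ❑

It remains to bound the running time. Let $p_-=\sum_{x\in S_-}(|x|+1)$. There are fewer than $p$ joins, and at most $p^2$ pairs are examined for each partition. An adjacency test simulates an automaton with at most $p$ states and transitions on $S_-$, and takes $O(p(1+p_-))$ operations.

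Step 2 therefore takes $O(p^4(1+p_-))$ operations and $O(p^3)$ evaluations of $\theta$. Each evaluation is on at most $p$ vertices and to $O(p)$ bits. The other steps are polynomial as well. By (T2), the algorithm runs in deterministic polynomial time on every sample.

## 5. Automata With Small Complete Samples

### 5.1 Private Strings

A string is a **private prefix** of $q$ if it belongs to $\mathrm{Past}(q)$ and to no other $\mathrm{Past}(r)$. A **private suffix** is defined in the same way from $\mathrm{Fut}$.

**Theorem 5.1**

If every state of $A$ has a private prefix and a private suffix, then $A$ has a complete sample with at most $n^2+\tau$ strings. This hypothesis holds in the following cases.

a) The minimal complete DFA of $L(A)$ has $2^n$ states.

b) $A$ has one initial and one final state, and each triple $(q,a,r)$ is a transition independently with probability $d/n$. Here $d>0$ is fixed and $|\Sigma|\ge(7e^d/d)\ln n$. In this case the hypothesis holds with probability $1-O(n^{-2})$, with sample strings shorter than $2n$.

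*Proof:*

Let $u_q$ and $v_q$ be the private strings. Take

$$S_+=\{u_qv_q: q\in Q\}\cup\{u_qav_r:(q,a,r)\in\delta\}\cup\{v_q:q\in I\}\cup\{u_q:q\in F\},$$

$$S_-=\{u_qv_r:q\ne r\}.$$

The sets $R_q=\{(u_q,v_q)\}$ form a frame with $\kappa=0$. Every cut with first component $u_q$, or with second component $v_q$, is located at $q$. This gives (C2).

a) All subsets of $Q$ are reachable, and they accept different languages. A string reaching $\{q\}$ is a private prefix. A string accepted from $Q$ but not from $Q\setminus\{q\}$ is a private suffix.

b) Call $(q,a,r)$ *single* if $r$ is the only $a$-successor of $q$. Independently for each pair $(q,a)$, there is a single transition with probability $\beta=d(1-d/n)^{n-1}$, and its end is uniformly distributed. For large $n$ we have $\beta|\Sigma|\ge6\ln n$.

The probability that no single transition leaves a given set of $j$ states, $0<j<n$, is

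$$\big(1-\beta(n-j)/n\big)^{j|\Sigma|}\le n^{-3\min(j,\,n-j)}.$$

The sum over all such sets is $O(n^{-2})$. Outside this event, each state is reached from the initial state by fewer than $n$ single transitions, and the label of this path is a private prefix. The reversed automaton has the same distribution of transitions, which gives the private suffixes. ❑

The alphabet in b) is within a constant factor of the size needed for all states to be accessible. Indeed, if $d|\Sigma|\le\frac12\ln n$, then each state independently has no incoming transition with probability at least $n^{-1/2-o(1)}$.

### 5.2 Automata Without Private Strings

**Theorem 5.2**

Suppose the letters act as permutations of $Q$, and every permutation of $Q$ is induced by a string of length at most $\Delta$. Let $|I|=|F|=k\ge 1$ and $n\ge3k^3$. Then $A$ has a complete sample with $O(n^2|\Sigma|)$ strings of length at most $2\Delta+1$.

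On the other hand, every deterministic, unambiguous or residual automaton for $L(A)$ has at least $\binom{2k}{k}-1$ states. So does every weighted automaton, over any field, that computes the characteristic function of $L(A)$.

*Proof:*

Associate with $u$ the set $U$ of states it reaches, and with $v$ the set $V$ of states from which it is accepted. Both sets have $k$ elements, and every $k$-set arises in both ways from a string of length at most $\Delta$. We have $uv\in L(A)$ if and only if $U\cap V\ne\emptyset$.

Identify $Q$ with $\mathbb Z_n$ so that distinct elements of $I\cup F$ are at cyclic distance at least $k^2$. Let $D=\{0,\dots,k^2-1\}$. Call $(U,V)$ *good at $q$* if $q\in U\cap V$ and $y-x\notin D$ for every $(x,y)\in U\times V$ other than $(q,q)$. The pair

$$U_r=\{r+i:0\le i<k\},\qquad V_r=\{r-kj:0\le j<k\}$$

is good at $r$, because $n>2(k^2-1)$.

Suppose $(U,V)$ is good at $q$, that $U$ contains an element $x=r-kj$ of $V_r$, and that $V$ contains an element $y=r+i$ of $U_r$. Then $y-x=i+kj\in D$. This forces $x=y=q$, hence $i=j=0$ and $r=q$. So for each $r\ne q$, one negative string makes a cut with sets $(U,V)$ conflict with a cut with sets $(U_r,V_r)$.

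One cut for each $(U_r,V_r)$ therefore gives a frame with $\kappa=0$. Any cut whose pair is good can be located by adding $n-1$ negative strings. It remains to find the good pairs required by (C2).

Write $xa$ for the $a$-successor of $x$. For the transition $(q,a,qa)$ we need $(U,V)$ good at $q$ with $(Ua,Va)$ good at $qa$. We choose the sets in two stages.

- Let $U$ consist of $q$ and $k-1$ states $x$ with $q-x\notin D$ and $qa-xa\notin D$. At most $2k^2$ states are excluded.
- Let $V$ consist of $q$ and $k-1$ states $y$ with $y-x\notin D$ and $ya-xa\notin D$ for all $x\in U$. At most $2k^3$ states are excluded.

Both choices are possible since $n\ge3k^3$. The positive string is $uav$, where $u$ has set $U$ and $v$ has set $Va$.

For $q\in I$, take $u=\lambda$ and $U=I$. The spacing gives $q-x\notin D$ for $x\in I\setminus\{q\}$, and the other elements of $V$ can be chosen outside $I+D$. For $q\in F$, take $v=\lambda$ and $V=F$, and choose the other elements of $U$ outside $F-D$. This proves the first statement.

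For the second, let $U$ and $V$ range over the $k$-subsets of a fixed set of $2k$ states. They are disjoint only when they are complementary. The corresponding part of the Hankel matrix is the all-ones matrix minus a permutation matrix, so its rank over any field is at least $\binom{2k}k-1$. This rank is a lower bound for weighted automata, and hence for unambiguous and deterministic ones.

Finally, in a residual automaton every $\mathrm{Fut}(q)$ is a left quotient of the language [7]. The left quotients here correspond to the $k$-sets. None contains another, since for $U\ne U'$ some $k$-set meets $U$ and avoids $U'$. Each quotient is a union of sets $\mathrm{Fut}(q)$, so it must equal one of them. Thus $\binom nk$ states are needed. ❑

Take two letters, a cycle through all the states and a transposition of two consecutive states. Bubble sort gives $\Delta=O(n^2)$. With $k=\lfloor(n/3)^{1/3}\rfloor$, the algorithm recovers $A$ from a sample of total length $O(n^4)$, while all the other representations above have $2^{\Omega(n^{1/3})}$ states.

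### 5.3 Sparse Samples

General frames allow almost all the entries of a table to be missing. Suppose each state $q$ has a set $P_q$ of $m$ private prefixes and a set $W_q$ of $m$ private suffixes, with $\bigcup_qP_q$ prefix-free. Let $T$ be the union of

- the sets $P_qW_r$ for all $q,r$;
- the sets $P_qaW_r$ for $(q,a,r)\in\delta$;
- the sets $W_q$ for $q\in I$, and the sets $P_q$ for $q\in F$.

**Theorem 5.3**

Let $\ell\ge\ln m$ be a positive integer. Keep each string of $T$, with its label, independently with probability $\rho\ge384\,n^2\ell^2/m$. The resulting sample is complete for $A$ with probability at least $1-(258n^4\ell+\tau)e^{-\ell}$.

*Proof:*

Put $\alpha=6\ell/m$ and $h=64n^2\ell$. Consider a random bipartite graph with $m$ vertices on each side and edge probability $\alpha$. If it has no perfect matching, Hall's theorem gives an empty rectangle with sides $i$ and $m+1-i$. This has probability at most

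$$2\sum_{i\ge1}\big(m^2e^{-\alpha m/2}\big)^i\le4e^{-\ell}.$$

Fix $q$ and $r$. The retained strings of $P_qW_r$ form a random bipartite graph on $P_q\times W_r$. Since $\rho\ge h\alpha$, it can be coupled to contain $h$ independent graphs of edge probability $\alpha$. Choose a uniformly random perfect matching in each, substituting a uniformly random bijection if there is none. By symmetry we obtain independent uniform permutation matrices $\Pi_1,\dots,\Pi_h$.

We use the matrix Hoeffding inequality [25, Theorem 1.3, applied to Hermitian dilations]. It states that the average of $h$ independent centred $m\times m$ matrices of norm at most 1 has norm at least $\kappa$ with probability at most $2m\,e^{-h\kappa^2/8}$. Apply it to $\Pi_i-\mathbf 1\mathbf 1^{\mathsf T}/m$ with $\kappa=1/(2n)$. The bound is at most $2e^{-\ell}$.

So, except with probability $n^2(4h+2)e^{-\ell}\le258n^4\ell e^{-\ell}$, all the matchings exist and all the norm bounds hold.

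Let $R_q$ be one of the perfect matchings in $P_q\times W_q$. Its pairs are cuts. For $q\ne r$ put

$$K_{qr}\big((u,v),(u',v')\big)=\frac mh\sum_{i=1}^h\Pi_i(u,v').$$

The strings of $P_qW_r$ are negative, so this is a frame of correlation $1/(2n)$, and (C1) holds.

The matchings also show that every cut with first component in $P_q$, or second component in $W_q$, is located at $q$. Each of the remaining $\tau$ sets in $T$ has at least $m$ strings, so it is missed with probability at most $(1-\rho)^m\le e^{-\ell}$. If none is missed, (C2) holds. ❑

For fixed $A$ and $\ell=\lceil\ln m\rceil$, about $m\log^2m$ strings suffice out of a table with on the order of $m^2$. Arbitrary correctly labelled strings may be added afterwards.

At this density, with probability tending to 1, no four cuts of $\bigcup_qP_q\times W_q$ conflict pairwise. Such cuts would use eight prefixes and suffixes and require ten retained strings, and $m^8\rho^{10}\to0$. Thus for $n\ge4$ the algorithm succeeds although every fooling set of size $n$ in $\bigcup_q P_q\times W_q$ has been destroyed.

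## 6. Inference By Exclusion

Condition (C2) asks for positive evidence of each transition. We now treat the opposite situation, in which the negative data exclude each missing transition.

Pairs $(u_i,v_i)$, $1\le i\le n$, form a **fooling set** of $L$ if every $u_iv_i$ is in $L$ and, for $i\ne j$, at least one of $u_iv_j$ and $u_jv_i$ is not. Its *table* consists of the strings $u_i$, $v_j$, $u_iv_j$ and $u_iav_j$ for $a\in\Sigma$. The table defines an automaton $A$ on $\{1,\dots,n\}$:

$$I=\{j:v_j\in L\},\qquad F=\{i:u_i\in L\},\qquad\delta=\{(i,a,j):u_iav_j\in L\}.$$

We call the fooling set **faithful** if $L(A)=L$. In that case $A$ is a minimum NFA for $L$.

Every biresidual language [10] has a faithful fooling set. To see this, take the canonical residual automaton [7]. Its states are the prime left quotients, with $\mathrm{Fut}(q)=q$, and $(q,a,r)$ is a transition when $r\subseteq a^{-1}q$. The language is biresidual when each $\mathrm{Past}(q)$ has the form $\{x:xv_q\in L\}$.

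Choose $u_q$ with $u_q^{-1}L=q$. This string reaches only states contained in $q$, and it reaches $q$ itself because $q$ is prime. So the pairs $(u_q,v_q)$ form a fooling set. Also, $u_qa$ reaches $r$ exactly when $r\subseteq a^{-1}q$, so their table defines the canonical automaton.

An example is $\{a,b\}^*a\{a,b\}^k$, whose minimal DFA has $2^{k+1}$ states. Its $k+2$ pairs are $(\lambda,ab^k)$ and $(ab^{i-1},b^{k+1-i})$ for $1\le i\le k+1$.

**Lemma 6.1**

For a faithful fooling set, $\mathrm{Fut}(i)=\{y:u_iy\in L\}$ and $\mathrm{Past}(i)=\{x:xv_i\in L\}$.

*Proof:*

Let $\sigma(i)$ be a state of $A$ on $(u_i,v_i)$. The fooling property makes $\sigma$ a permutation. If $(\sigma(i),a,\sigma(j))$ is a transition, then $u_iav_j\in L$, so $(i,a,j)$ is a transition. The same argument applies to initial and final states. Thus $\sigma^{-1}$ maps accepting runs to accepting runs, and $i$ is on $(u_i,v_i)$.

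Suppose $u_i$ reaches a state $r$. If $r$ is final, then $u_i\in L$, so $i$ is final. If $(r,a,j)$ is a transition, then $u_iav_j\in L$, so $(i,a,j)$ is a transition. Hence $\mathrm{Fut}(r)\subseteq\mathrm{Fut}(i)$. This proves the first equality, and the second is symmetric. ❑

**Theorem 6.1**

There is a polynomial-time algorithm with the following property. Let $S$ be any sample of $L$ that contains the $n$ strings $u_iv_i$ and the negative strings of the table of some faithful fooling set. Given only $S$, the algorithm returns an automaton isomorphic to $A$.

*Proof:*

Let $G$ be the graph of conflicts between cuts. Colour each cut $z$ with a state $c(z)$ that is on it, giving $z_i=(u_i,v_i)$ the colour $i$. This colouring is proper and the $z_i$ form a clique. So $\theta(G)=n$, and the algorithm obtains $n$.

Call a set $Y$ of cuts *full* if $\theta(G[Y])$, computed within error $1/4$, exceeds $n-1/2$. By (T1), a set containing all the $z_i$ is full, and a set that misses a colour is not.

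*1) Deciding membership in $L$.* Define sets of cuts by

$$Y_\lambda=\{(u,v):v\in S_-\},$$

$$Y_{xa}=\big\{(u',v'):\ Y_x\cup\{(u,v):uav'\in S_-\}\text{ is full}\big\}.$$

We prove two statements by induction on $x$:

(i) if $z\in Y_x$, then $x$ does not reach $c(z)$;

(ii) if $x$ does not reach $j$, then $z_j\in Y_x$.

For $x=\lambda$, a state with a negative string in its future is not initial, and a noninitial state $j$ has $v_j\in S_-$.

For (i), suppose $xa$ reaches $c(u',v')$ through a state $r$ reached by $x$. By induction no cut of $Y_x$ has colour $r$. A cut $(u,v)$ of colour $r$ satisfies $uav'\in L$. So the set tested for $(u',v')$ misses the colour $r$ and is not full.

For (ii), suppose $xa$ does not reach $j$. For each $i$, either $x$ does not reach $i$, so that $z_i\in Y_x$, or $(i,a,j)\notin\delta$, so that $u_iav_j\in S_-$. The set tested for $z_j$ thus contains every $z_i$ and is full.

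Now consider $Y_x\cup\{(u,v):u\in S_-\}$. If $x$ reaches a final state, this set misses that colour. If $x$ reaches no final state, the set contains every $z_i$. Hence it is full exactly when $x\notin L$. Membership of any string $x$ is decided with $p|x|+1$ evaluations of $\theta$.

*2) Recovering the states.* Call two cuts $(u,v)$ and $(u',v')$ *compatible* if $uv'\in L$ and $u'v\in L$. By 1) this relation can be computed. Let $C(z)$ be the set of cuts compatible with $z$, and let $Z_i$ be the set of cuts that $i$ is on.

The sets $Z_i$ are distinct and cover all cuts, and each consists of pairwise compatible cuts. By Lemma 6.1, $C(z_i)=Z_i$.

Suppose the cuts of $C(z)$ are pairwise compatible, and choose $i$ with $z\in Z_i$. Then $Z_i\subseteq C(z)$. In particular $z_i\in C(z)$, so $C(z)\subseteq C(z_i)=Z_i$. Therefore $Z_1,\dots,Z_n$ are exactly the sets $C(z)$ whose members are pairwise compatible, and they can be listed.

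*3) Recovering the transitions.* The triple $(i,a,j)$ is a transition if and only if $uav'\in L$ for all $(u,v)\in Z_i$ and $(u',v')\in Z_j$. The forward implication follows from the definition of these sets. The converse follows by taking $z_i$ and $z_j$.

In the same way, $i$ is initial if and only if $v\in L$ for all $(u,v)\in Z_i$, and final if and only if $u\in L$ for all $(u,v)\in Z_i$. Altogether we use $O(p^2|\Sigma|)$ membership tests on strings of length at most $2p$. ❑
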